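# The Competitive Exponent of Deterministic Server Placement for Vertical Federated Learning in Dynamic Edge/Fog Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far online server placement can be improved in the vertical federated learning model of Wang, Chiang and Poor, where a flying server follows a changing set of devices over elevation-dependent links. Let $\Lambda$ be the energy needed to cross the region divided by the per-round hovering coefficient. We consider a server confined to a fixed altitude band and worst-case device entries and exits. As $\Lambda\to\infty$, the best competitive ratio of a deterministic policy lies between $\Omega(\Lambda^{3/5})$ and $O(\Lambda^{3/5}\log^3\Lambda)$. The existing per-round method, SC-DN, has ratio $\Theta(\Lambda)$ even with an exact solver. The lower bound uses $O(\log\Lambda)$ identical airborne devices at a time and a benchmark that moves only once. Six such devices already force $\Omega(\Lambda^{4/7})$. The upper bound allows any number of heterogeneous ground and airborne devices. The exponent is the same for all channel constants under which blocked links lose more power than line-of-sight links.

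## I. Introduction

In vertical federated learning (VFL), devices hold different features of the same samples, and a server fuses their embeddings. A device that cannot reach the server in time contributes no update, so the position of the server affects training. Wang, Chiang and Poor [1] place the server on an unmanned aerial vehicle (UAV). Their problem $(\mathcal P)$ balances a convergence bound against communication, computation and flight energy over all global rounds.

Solving $(\mathcal P)$ requires knowing every future entry and exit. Their method, SC-DN, therefore solves a one-round problem $(\mathcal P^r)$ in each round. The loss caused by this substitution is not quantified in [1]. Two situations show where it comes from:

- **Persistent remote features.** A distant sensor never justifies a flight on the strength of one round, although it would repay the flight many times over. A policy with memory can avoid this loss.
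- **Short-lived airborne devices.** A changing group of survey drones may repeatedly put the current server position out of range, while some other position is almost always in range. We show that no deterministic policy can avoid this loss.

We measure both effects by the competitive ratio against the optimum of $(\mathcal P)$. Every trajectory pays for hovering in every round, so the relevant parameter is the ratio $\Lambda$ of flight energy to hovering energy. It is large when rounds are short compared with flights.

### A. Outline and Summary of Contributions

Sec. II reviews related work and Sec. III gives the model. Sec. IV contains the lower bounds, Sec. V develops a nearly matching policy, and Sec. VI concludes. Proofs are in the appendices. For a server in a fixed altitude band and worst-case inputs, our contributions are as follows:

- *The cost of per-round optimization:* SC-DN has competitive ratio $\Theta(\Lambda)$ when each $(\mathcal P^r)$ is solved to global optimality (Proposition 1).
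- *A limit for all deterministic policies:* With $4k+2$ identical airborne devices per round, every deterministic policy has ratio $\Omega(\Lambda^{(3k+1)/(5k+2)})$. This is $\Omega(\Lambda^{3/5})$ for $k=\lceil\ln\Lambda\rceil$ (Theorem 1).
- *Optimality of the exponent:* A deterministic policy attains $O(\Lambda^{3/5}\log^3\Lambda)$, independently of the numbers of devices and rounds (Theorem 2).

## II. Related Work

### A. UAV and Mobile Server Placement

The elevation-dependent channel goes back to Al-Hourani et al. [2], and it has been used for static [3] and multi-period [4] placement. The model in [1] also applies it to airborne devices, through the absolute altitude difference. Our lower bound rests on this feature.

Dobrev et al. [5] give a competitive analysis for a drone covering targets on a line. Their feasible sets are nested convex cones, and constant ratios are attainable. Feldkord and Meyer auf der Heide [6] obtain a horizon-dependent lower bound for a mobile server from a limit on its speed. Our server has no speed limit.

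### B. Chasing Problems

Online placement is a metrical task system (MTS) [7]. For convex costs in $d$ dimensions, a line of work started by Friedman and Linial [8] has established the ratio $\Theta(d)$ [9]–[11]. Bounded ratios also hold when the cost is a monotone norm of the distances to the requests [12]. These results do not apply to $(\mathcal P)$, whose coverage regions are non-convex and whose costs jump at a missed deadline.

The closest negative result is due to Bubeck, Rabani and Sellke [13]. They show that unions of two intervals cannot be chased with bounded ratio, and they embed that problem in two-server convex chasing. We share with them the classical strategy of excluding the current online position, which we analyze by averaging over offline solutions as in [7], [14]. The new issue is how many separately excludable positions the channel permits.

For arbitrary costs, applying [7] to a grid of spacing $\delta$ gives the ratio $O(\delta^{-3}+\delta\Lambda)$, which is $O(\Lambda^{3/4})$ at best. We show that the channel lowers the exponent to $3/5$ and no further.

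### C. Rounding Randomized Algorithms

Our policy simulates the randomized MTS algorithm of Bubeck, Cohen, Lee and Lee [15] and follows its distribution deterministically. Rounding or tracking such distributions is an established technique [16], [17], as is the use of separated thresholds to limit switching [18]. We combine these ideas with Rado's centerpoint theorem [19] and a geometric dichotomy for the channel (Lemma 4).

## III. System Model and Preliminaries

### A. Network and Channel

Devices lie in $\mathcal W=[0,X]\times[0,Y]\times[0,Z]$. In round $r=1,\dots,R$, a finite set $\mathcal N^r$ of $N^r$ devices is active, and device $n$ is at $\phi_n$. The server starts at $p^0$ and moves to $p^r$ after seeing $\mathcal N^r$. For a point $p$, write $\bar p$ for its horizontal part and $p_z$ for its altitude.

The path loss in [1] is

$$\mathsf{PL}_n(p)=\big(\mu^{\mathsf{PL}}\|p-\phi_n\|\big)^{\alpha}g(\theta),\qquad \theta=\arcsin\frac{|p_z-\phi_{n,z}|}{\|p-\phi_n\|}. \tag{1}$$

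Here $g=\eta^{\mathsf{LoS}}P+\eta^{\mathsf{NLoS}}(1-P)$, and the line-of-sight probability $P(\theta)$ is an increasing logistic function. One pair $(\alpha,g)$ applies to ground devices and another to airborne devices.

**Assumption 1** (Channel). *For both link types, $\alpha>0$, and $g$ is smooth and positive with $g'<0$ on $[0,\pi/2]$.*

This holds whenever $\eta^{\mathsf{NLoS}}>\eta^{\mathsf{LoS}}$, as it does for the constants in [1].

**Assumption 2** (Altitude Band). *Online and offline trajectories lie in $\mathcal B=[0,X]\times[0,Y]\times[z_1,z_2]$, where $0<z_1<z_2<Z$.*

This restriction is additional to [1]. It excludes the ground, where the link type switches, and the ceiling, where the climbing energy diverges.

### B. Placement Objective

Problem $(\mathcal P)$ minimizes

$$\sum_{r}\Big[\sum_{n\in\mathcal N^r}\big(\psi^{\mathsf G}\gamma_n^r\xi_n^r+\psi^{\mathsf R}E_n^{r,\mathsf{Tx}}+\psi^{\mathsf P}E_n^{r,\mathsf P}\big)+\psi^{\mathsf S}E^{r,\mathsf M}\Big], \tag{2}$$

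with nonnegative weights and $\psi^{\mathsf S}>0$. The convergence term of a device with importance $\gamma_n^r>0$ that runs $\tau$ local iterations has the form

$$\xi_n^r=\frac{F_0/(RN^r)+B_n^r\tau^2}{A_n^r\tau+\epsilon^{\mathsf G}},$$

where $F_0,A_n^r,\epsilon^{\mathsf G}>0$ and $B_n^r\ge0$. As in $(\mathcal P)$, these coefficients are input data.

A device may stay idle, with $\tau=0$ and no energy use. Otherwise it chooses $\tau$, a processor frequency and a transmit power within given limits, and its upload must finish within $T^{\max}$. The upload rate decreases with path loss. The transmission energy $E^{\mathsf{Tx}}$ is power times upload time, and the processing energy $E^{\mathsf P}$ does not depend on the server position.

The server energy is

$$E^{r,\mathsf M}=K^{\mathsf H}\exp(p_z^r)+K^{\mathsf A}\Big[\ln\frac{Z-p_z^{r-1}}{Z-p_z^r}\Big]_++K^{\mathsf L}\|\bar p^r-\bar p^{r-1}\|,$$

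with positive coefficients. With $D=\sqrt{X^2+Y^2}$, define

$$\Lambda=K^{\mathsf L}D/K^{\mathsf H}.$$

Throughout, $\Lambda$ is sufficiently large. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\mathcal W$, $\mathcal B$, $K^{\mathsf A}/K^{\mathsf L}$ and the channel.

**Lemma 1** (Reduction to Server Positions). *After minimizing over the device variables and dividing by $\psi^{\mathsf S}K^{\mathsf L}D$, the objective is*

$$\mathsf{Cost}=\sum_{r=1}^R\Big[f^r(p^r)+\frac{E(p^r)}{\Lambda}+m(p^{r-1},p^r)\Big],\qquad f^r=\sum_{n\in\mathcal N^r}f_n^r, \tag{3}$$

*with $1\le E\le C$. Moreover:*

1. *Each $f_n^r$ is a finite, nonnegative, nondecreasing function of $\mathsf{PL}_n$.*
2. *We have $0\le m(p,q)\le C\|p-q\|$, and a trajectory of length $\ell$ has total movement cost at least $c\ell-C$.*
3. *Fix $R$, a number $N$ of devices per round, a threshold $\mathsf{PL}^*>0$ and a price $\omega>0$. There are positive weights and common device parameters for which $f_n^r(p)=\omega$ if $\mathsf{PL}_n(p)>\mathsf{PL}^*$, and $f_n^r(p)\le1/(N\Lambda)$ otherwise.*

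*Proof.* See Appendix A.

In the setting of part 3, we say that $p$ *covers* device $n$ if $\mathsf{PL}_n(p)\le\mathsf{PL}^*$, and *misses* it otherwise.

**Definition 1.** An online policy chooses $p^r$ from $R$, the weights and the data of rounds $1,\dots,r$. It is *$\varrho$-competitive* if $\mathsf{Cost}\le\varrho\cdot\mathsf{OPT}+C_\Lambda$ on every instance. Here $\mathsf{OPT}$ is the infimum of (3), and $C_\Lambda$ may depend on $\Lambda$ but not on $R$, the weights or the devices.

## IV. Theoretical Results

We begin with SC-DN. When $(\mathcal P^r)$ is solved exactly, it minimizes the $r$-th summand of (3).

**Proposition 1** (Per-Round Optimization). *Under Assumptions 1 and 2, exact per-round optimization has competitive ratio $\Theta(\Lambda)$. The lower bound needs only one permanent device.*

*Proof.* See Appendix A.

A better solver for $(\mathcal P^r)$ therefore cannot remove this loss. To bound all deterministic policies, we examine the coverage region of an airborne device. Its horizontal radius initially grows whether the server moves above or below the device, so the region has a waist with a corner. Two opposing waists exclude a thin wedge from the vertical plane between them.

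For the next statement, put the origin at the center of $\mathcal B$ and take the waist radius as the unit of length. Appendix B fixes the threshold $\mathsf{PL}^*$.

**Lemma 2** (Wedge Exclusion). *There are constants $\kappa,\sigma_0>0$ and $\bar t\in(0,1)$ with the following property. Let $0<\sigma\le\sigma_0$, $0<\nu\le1/2$ and $L=\kappa\nu\sigma/100$. Choose an apex $(y^*,z^*)\in[-1,1]^2$, an orientation $e\in\{\pm1\}$ and a slope $s\in\{\sigma,\sigma/2\}$. Then two airborne devices can be placed so that, for each point $(x,y,z)\in\mathcal B$ with $|z-z^*|\le\bar t$, writing $d=e(y^*-y)$:*

1. *if $d>0$ and $|z-z^*|\le(1-\nu)sd$, the point misses at least one device;*
2. *if $x=0$, $|d|\le20L$ and $|z-z^*|\ge sd$, the point covers both.*

*Proof.* See Appendix B.

The parameter $\nu$ measures the uncertainty in the boundary of the wedge. A sharper wedge is valid over a shorter length $L$, because horizontal sections of coverage regions are curved.

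**Theorem 1** (Lower Bound for Deterministic Placement). *Under Assumptions 1 and 2, let $k,R\ge1$ be integers. For every deterministic policy, there is an instance with $4k+2$ identical airborne devices per round on which the policy pays at least*

$$c\,R\,\Lambda^{-\frac{2k+1}{5k+2}}-C,$$

*while a trajectory that moves once and then hovers pays at most $CR/\Lambda+C$. The constants, and the required size of $\Lambda$, are independent of $k$. Hence the competitive ratio is at least*

$$c\,\Lambda^{\frac{3k+1}{5k+2}}=c\,\Lambda^{\frac35-\frac1{25k+10}},$$

*which is $\Omega(\Lambda^{3/5})$ for $k=\lceil\ln\Lambda\rceil$.*

*Proof.* See Appendix C.

For 6, 10 and 14 devices, the exponents are $4/7$, $7/12$ and $10/17$.

To see where $3/5$ comes from, stack about $1/\varepsilon$ slightly tilted segments, each of length about $\sqrt\varepsilon$. Together they contain about $\varepsilon^{-3/2}$ positions at mutual distance at least $\varepsilon$. A few wedges can exclude the $\varepsilon$-neighborhood of the server while affecting only a constant number of these positions. The policy then pays about $\varepsilon$ per round, whereas a typical position pays about $\varepsilon^{5/2}+1/\Lambda$. The choice $\varepsilon=\Lambda^{-2/5}$ gives the result.

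**Remark 1.** The bound on the competitive ratio persists when the price of missing a device is made arbitrarily large, if the benchmark may make short detours (Appendix C). It therefore includes the regime in which all devices must be served.

## V. Near-Optimal Online Placement

We now show that no construction can raise the exponent. In this section, lengths are scaled so that $\mathcal W$ has diameter one, and all distributions are finitely supported in $\mathcal B$.

### A. Geometry of Coverage

For a horizontal unit vector $\mathbf u$ with perpendicular $\mathbf u^\perp$, define

$$\Delta_{p,\mathbf u}(q)=\langle\mathbf u,\bar q-\bar p\rangle+\tfrac12\langle\mathbf u^\perp,\bar q-\bar p\rangle^2-\beta|q_z-p_z|. \tag{4}$$

**Lemma 3** (Comparison of Path Losses). *There is a constant $\beta\ge1$ such that, for every device $n$ and $p\in\mathcal B$, some $\mathbf u$ satisfies*

$$\Delta_{p,\mathbf u}(q)\ge0\ \Longrightarrow\ \mathsf{PL}_n(q)\ge\mathsf{PL}_n(p)\qquad\text{for all }q\in\mathcal B.$$

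*Proof.* See Appendix D.

Our policy keeps evidence that its position is not much worse than a random position drawn from a distribution $\mu$. We call this evidence a *certificate*. Each certificate has a center and a score under $\mu$.

**Definition 2.** Let $p\in\mathcal B$, $0<t\le1$ and $a=2\beta+2$. The *anchor* with center $p$ and scale $t$ has score

$$\inf_{\mathbf u}\int\min\Big\{1,\frac{[\Delta_{p,\mathbf u}]_+}{(\beta+2)t}\Big\}\,d\mu. \tag{5}$$

The *plank* with center $p$, direction $\mathbf u$ and scale $t$ is the box

$$\Pi=\big\{q:\ |\langle\mathbf u,\bar q-\bar p\rangle|\le at,\ \ |\langle\mathbf u^\perp,\bar q-\bar p\rangle|\le a\sqrt t,\ \ |q_z-p_z|\le t\big\}.$$

Its weight on $\mathcal B$ is $w(q)=[1-\operatorname{dist}(q,\Pi)/t]_+$, and its score is $\int w\,d\mu$.

**Lemma 4** (Anchor or Plank). *Suppose that $S\subseteq\mathcal B$ has $\mu(S)>0$ and that its altitudes differ by at most $t$. Then some anchor or plank of scale $t$ has score at least $\mu(S)/6$, with center within $2\operatorname{diam}(S)$ of every point of $S$.*

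*Proof.* See Appendix D.

Some horizontal slab of height $\delta$ has mass of order at least $\delta$. By Lemma 4, it yields either an anchor or a plank. A plank splits into $O(\delta^{-1/2})$ pieces of size $O(\delta)$, one of which has mass of order at least $\delta^{3/2}$. This matches the count behind Theorem 1. It remains to follow such a certificate without moving too much.

### B. Solution Methodology

We first obtain the distributions to be followed. Let $W_1$ denote the earthmover distance.

**Lemma 5** (Fractional Placement). *Distributions $\mu^1,\mu^2,\dots$ can be determined online, starting from the point mass $\mu^0$ at $p^0$, so that*

$$\sum_r\Big[\int f^r\,d\mu^r+W_1(\mu^{r-1},\mu^r)\Big]\le C\log^2\!\Lambda\cdot\mathsf{OPT}+C_\Lambda.$$

*Proof.* This is an application of [15]; see Appendix E.

Next, fix $\delta\in(0,1/2]$. Let $J$ be the least integer with $\delta\,2^{4^J-1}\ge1$, let $H$ be the least integer with $2^{H-1}\ge(a+1)\delta^{-1/2}+1$, and put $M=J+H$. The scales are

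$$t_0=1,\qquad t_i=\delta\,2^{4^{J-i}-1}\ \ (1\le i\le J),\qquad t_i=\delta\ \ (J<i\le M). \tag{6}$$

The certificate at level $0$ is the *root*, with center $p^0$, weight $w\equiv1$ and score $1$. A certificate at level $i-1$ is *refined* to level $i$, under the current distribution, as follows.

- **Anchors.** Keep the center and use scale $t_i$.
- **The root and planks, for $i\le J$.** The set $\{w>0\}$ has height at most $4t_{i-1}$. Cut it into at most $5t_{i-1}/t_i$ horizontal slabs of height at most $t_i$, and apply Lemma 4 at scale $t_i$ to the heaviest.
- **Planks and their pieces, for $i>J$.** Given a level-$J$ plank, define $\chi_j(q)=[1-|\langle\mathbf u^\perp,\bar q-\bar p\rangle/\delta-j|]_+$. The *piece* for an integer interval $\mathcal I$ has weight $w\sum_{j\in\mathcal I}\chi_j$, and its score is the integral of this weight. By the choice of $H$, the plank itself corresponds to $\{-2^{H-1},\dots,2^{H-1}-1\}$. Halve the current interval, keep the half with the larger score, and center it at any point where its weight is positive.

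The score after refinement is at least the previous score divided by

$$b_i=30\,t_{i-1}/t_i\quad(i\le J),\qquad b_i=2\quad(i>J). \tag{7}$$

Algorithm 1 uses thresholds slightly below these guarantees. A new certificate therefore survives until the distribution has moved appreciably.

> **Algorithm 1: Certificate Tracking**
>
> 1. Set $\lambda_0=1$ and $\lambda_i=(1-1/M)\lambda_{i-1}/b_i$.
> 2. From the root $\zeta_0$, build $\zeta_1,\dots,\zeta_M$ by successive refinement under $\mu^0$.
> 3. In each round $r$:
>    - Obtain $\mu^r$ from Lemma 5.
>    - If some $\zeta_i$ has score below $\lambda_i$, take the least such $i$ and rebuild $\zeta_i,\dots,\zeta_M$ by refinement under $\mu^r$.
>    - If $\zeta_M$ is an anchor, move to its center. Otherwise, move to an atom of $\mu^r$ that minimizes $f^r$ among the atoms with positive weight in $\zeta_M$.
>    - Choose the device variables optimally for this position.

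**Theorem 2** (Matching Exponent). *Under Assumptions 1 and 2, Algorithm 1 with $\delta=\Lambda^{-2/5}\log^3\Lambda$ is deterministic and $O(\Lambda^{3/5}\log^3\Lambda)$-competitive. This holds for any number of heterogeneous devices in $\mathcal W$ and any sequence of entries and exits.*

*Proof.* See Appendix E.

**Remark 2.** Determinism is essential in Theorem 1. The randomized policy behind Lemma 5 has expected ratio $O(\log^2\Lambda)$ on inputs that do not depend on its random choices. Theorems 1 and 2 describe the price of a guarantee that holds on every run.

## VI. Conclusion

For worst-case device dynamics and a fixed altitude band, the $\Theta(\Lambda)$ competitive ratio of SC-DN can be improved deterministically to $\Lambda^{3/5}$ up to logarithmic factors, and no further. The exponent results from the corner at the waist of an airborne coverage region together with the curvature of its horizontal sections.

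The results are asymptotic. We have not optimized constants or running time, and a factor $\log^3\Lambda$ separates the bounds. The exact ratios for a fixed number of devices, for ground devices alone, and for the stochastic entry and exit processes of [1] remain open.

## References

[1] S. Wang, M. Chiang, and H. V. Poor, "Optimizing server placement for vertical federated learning in dynamic edge/fog networks," arXiv:2605.09813, 2026.

[2] A. Al-Hourani, S. Kandeepan, and S. Lardner, "Optimal LAP altitude for maximum coverage," *IEEE Wireless Commun. Lett.*, 2014.

[3] M. Alzenad, A. El-Keyi, and H. Yanikomeroglu, "3D placement of an unmanned aerial vehicle base station for maximum coverage of users with different QoS requirements," arXiv:1709.05235.

[4] C. T. Cicek, Z.-J. M. Shen, H. Gultekin, and B. Tavli, "3-D dynamic UAV base station location problem," arXiv:2012.04909.

[5] S. Dobrev et al., "Online drone coverage of targets on a line," arXiv:2604.02491.

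[6] B. Feldkord and F. Meyer auf der Heide, "The mobile server problem," arXiv:1904.05220.

[7] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

[8] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, 1993.

[9] M. Sellke, "Chasing convex bodies optimally," arXiv:1905.11968.

[10] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," arXiv:1905.11877.

[11] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670.

[12] C. Coester, Y. Huang, and M. Mitzenmacher, "Competitive online clustering with movement cost," arXiv:2610.22824.

[13] S. Bubeck, Y. Rabani, and M. Sellke, "Online multiserver convex chasing and optimization," arXiv:2004.07346.

[14] M. Manasse, L. McGeoch, and D. Sleator, "Competitive algorithms for server problems," *J. Algorithms*, 1990.

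[15] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," arXiv:1807.04404.

[16] R. Cosson and L. Massoulié, "Barely random algorithms and collective metrical task systems," arXiv:2403.11267.

[17] "A competitive algorithm for generalized k-server," arXiv:2612.40044.

[18] A. Gupta, A. Kumar, and D. Panigrahi, "Efficient algorithms and hardness results for the weighted k-server problem," arXiv:2307.11913.

[19] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, 1946.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1, part 1.** Given the server position, the variables of different devices separate. Idling is always feasible, so each minimum is finite, and all terms are nonnegative. A larger path loss shrinks the feasible set and increases the transmission energy of every remaining choice. This proves monotonicity.

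**Part 2.** Put $\varphi(z)=-\ln(Z-z)$. Then $E(p)=\exp(p_z)$ and

$$m(p,q)=\frac{\|\bar p-\bar q\|}{D}+\frac{K^{\mathsf A}}{K^{\mathsf L}D}\,[\varphi(q_z)-\varphi(p_z)]_+.$$

The map $\varphi$ is bi-Lipschitz on $[z_1,z_2]$, which gives the upper bound. For the lower bound, use $[v]_+=(|v|+v)/2$. The signed terms telescope to a bounded quantity.

**Part 3.** Give all devices the same hardware and importance, with $\tau=1$ feasible. Let $T^{\max}$ be the upload time at full power and path loss $\mathsf{PL}^*$. A device can then transmit exactly when it is covered.

For a covered device with $\tau=1$ and full power, the three device terms in (2), before weighting, are bounded over the $R$ rounds, uniformly in $\epsilon^{\mathsf G}$. Choose $\psi^{\mathsf G},\psi^{\mathsf R},\psi^{\mathsf P}>0$ so that their normalized weighted sum is at most $1/(N\Lambda)$. An idle device costs $\psi^{\mathsf G}\gamma F_0/(RN\epsilon^{\mathsf G})$. Choose $\epsilon^{\mathsf G}$ so that its normalized value is $\omega$. ∎

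**Proposition 1.** Let $(q^r)$ be any trajectory. The per-round minimizer could choose $q^r$, so its cost in round $r$ is at most

$$f^r(q^r)+E(q^r)/\Lambda+C\le(1+C\Lambda)\big(f^r(q^r)+E(q^r)/\Lambda\big).$$

Summing proves the upper bound.

For the lower bound, put one permanent device in $\mathcal B$ at horizontal distance at least $D/2$ from $p^0$. Apply Lemma 1 with price $1/8$ and a threshold for which all covering points are within $D/4$ of the device.

From the initial horizontal position, moving to a covering point costs at least $1/4$ horizontally and saves at most $1/8$. Any other horizontal move saves nothing. In both cases it is strictly better to make only the vertical part of the move. Thus the server never moves horizontally and pays at least $R/8$. Flying once to a covering point costs at most $CR/\Lambda+C$ in total. Let $R\to\infty$. ∎

## Appendix B: Proof of Lemma 2

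For either link type, put $G=(g/g(0))^{1/\alpha}$. For horizontal distance $\rho$ and absolute altitude difference $t$, define

$$V(\rho,t)=\sqrt{\rho^2+t^2}\;G(\theta),\qquad\theta=\arctan(t/\rho)\in[0,\pi/2].$$

By (1), path loss is an increasing function of $V$. Away from the origin,

$$\partial_\rho V=G\cos\theta-G'\sin\theta>0,\qquad\partial_tV=G\sin\theta+G'\cos\theta. \tag{8}$$

Now take the airborne link type. In units of the waist radius, coverage means $V\le1$. Let $T=1/G(\pi/2)>1$, so that $V(0,t)=t/T$. Fix $\mathsf{PL}^*$ small enough that $[-T-2,T+2]^3\subseteq\mathcal B$ in these units.

For $0\le t<T$, coverage is equivalent to $\rho\le h(t)$, where $V(h(t),t)=1$. By (8) and the implicit function theorem, $h$ is smooth, $h(0)=1$ and $h'(0)=-G'(0)>0$. Set $Q=h^2-1$ and $\kappa=Q'(0)>0$. There are $\bar t\in(0,1)$ and $C_0$ such that $Q$ is increasing on $[0,\bar t]$ and

$$|Q(t)-\kappa t|\le C_0t^2\qquad(0\le t\le\bar t). \tag{9}$$

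Choose $\sigma_0$ with $C_0\sigma_0^2\le1$ and $\kappa\sigma_0\le1$.

Define $b$ by $2b=\kappa s-40L$. Since $\kappa s\ge50L/\nu\ge100L$, we have $60L\le2b\le1$. Place the two devices at

$$\big(\pm\sqrt{1-b^2},\ y^*+eb,\ z^*\big).$$

The squared horizontal distance from $(x,y,z)$ to the farther device is

$$\big(|x|+\sqrt{1-b^2}\big)^2+(b+d)^2\ge1+2bd+d^2,$$

with equality if $x=0$. Writing $t=|z-z^*|$, the condition

$$2bd+d^2\le Q(t) \tag{10}$$

is therefore necessary for covering both devices, and sufficient if $x=0$.

In part 1,

$$Q(t)\overset{(a)}{\le}\kappa(1-\nu)sd+d^2\overset{(b)}{<}2bd+d^2,$$

where $(a)$ uses (9) and $C_0s^2\le1$, and $(b)$ uses $\kappa\nu s\ge50L>40L$. So (10) fails.

In part 2, if $-20L\le d\le0$, then $2bd+d^2\le0\le Q(t)$. If $0<d\le20L$, then

$$Q(t)\ge Q(sd)\ge\kappa sd-d^2=2bd+40Ld-d^2\ge2bd+d^2.$$

So (10) holds in both cases. ∎

## Appendix C: Proof of Theorem 1

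### A. Parameters and Benchmark Positions

Use the coordinates of Lemma 2 and set

$$\sigma=\Lambda^{-k/(5k+2)},\qquad\nu=\tfrac12\sigma^{1/k},\qquad L=\frac{\kappa\nu\sigma}{100},\qquad\varepsilon=\sigma L.$$

Then

$$\varepsilon=\frac{\kappa}{200}\Lambda^{-\frac{2k+1}{5k+2}},\qquad\sigma\varepsilon^2=\Big(\frac{\kappa}{200}\Big)^2\frac1\Lambda. \tag{11}$$

Since $\sigma\le\Lambda^{-1/7}$, the quantities $\sigma$, $L$ and $\varepsilon$ tend to zero uniformly in $k$. Apply Lemma 1 with $N=4k+2$ and price $\omega=\varepsilon$. Define

$$\Gamma=\big\{(0,y,\sigma y+40j\varepsilon):\ |y|\le L,\ j\in\mathbb Z,\ |40j\varepsilon|\le\bar t/8\big\}.$$

This set consists of at least $\bar t/(320\varepsilon)$ segments and lies in $|z|\le\bar t/6$.

### B. Excluding One Neighborhood

**Claim.** *For every $p=(x_0,y_0,z_0)\in\mathcal B$, there is a layout of $4k+2$ airborne devices such that:*

- *every point of $\mathcal B$ within distance $\varepsilon$ of $p$ misses a device;*
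- *every point of $\Gamma$ covers all devices, except that points with $|y-y_0|<61\varepsilon$ on one segment may miss up to two.*

Write $U$ for the $\varepsilon$-neighborhood of $p$ in $\mathcal B$. In the first two cases below, we duplicate devices to reach $4k+2$.

**Case 1: $|z_0|>\bar t/2$.** By symmetry, let $z_0>0$. Place a device at $(0,0,\bar t/4-T)$. Points of $U$ have $t>T$, so $V\ge t/T>1$. Points of $\Gamma$ have $t\le T-\bar t/12$ and $\rho\le L$. Since $\partial_\rho V$ is bounded, they satisfy $V\le1-\bar t/(12T)+CL<1$.

In the remaining cases, $|z_0|\le\bar t/2$ and each apex has altitude within $35\varepsilon$ of $z_0$. The condition $|z-z^*|\le\bar t$ in Lemma 2 thus holds throughout $U\cup\Gamma$.

**Case 2: $|y_0|>4L$.** By symmetry, let $y_0<0$. Use the wedge with apex $(-L,z_0)$, orientation $+1$ and slope $\sigma$. On $\Gamma$ we have $-2L\le d\le0$, so both devices are covered. On $U$ we have $d\ge2L$, hence $(1-\nu)\sigma d\ge\varepsilon\ge|z-z_0|$, and a device is missed.

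**Case 3: $|y_0|\le4L$.** Choose $j\in\mathbb Z$ with $|z_0-\sigma y_0-40j\varepsilon|\le20\varepsilon$, and translate to

$$u=y-y_0,\qquad v=z-\sigma y_0-40j\varepsilon.$$

Points of $U$ satisfy $|u|\le\varepsilon$ and $|v|\le21\varepsilon$. Points of $\Gamma$ satisfy $|u|\le5L$ and $v=\sigma u+40i\varepsilon$ for some $i\in\mathbb Z$. Put

$$u_l=15L(2\nu)^{k-l}\qquad(0\le l\le k),$$

so that $u_0=15\varepsilon$ and $u_k=15L$. We use the following $2k+1$ wedges:

- for each $1\le l\le k$ and $e=\pm1$, an outer wedge with apex $(u,v)=e(u_l,\sigma u_l)$, orientation $e$ and slope $\sigma$;
- a central wedge with apex $(u,v)=(61\varepsilon,0)$, orientation $+1$ and slope $\sigma/2$.

*Effect on $\Gamma$.* For an outer wedge, $d=u_l-eu$ satisfies $|d|\le20L$, so $\sigma|d|\le20\varepsilon$. The vertical distance to its apex is

$$|v-e\sigma u_l|=|40i\varepsilon-e\sigma d|\ge\sigma|d|$$

for every integer $i$. By Lemma 2, every point of $\Gamma$ covers all outer devices.

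For the central wedge, $d=61\varepsilon-u$ also satisfies $|d|\le20L$. If $i\ne0$, then $|v|\ge35\varepsilon\ge\sigma d/2$. If $i=0$ and $|u|\ge61\varepsilon$, then $|v|=\sigma|u|\ge\sigma d/2$. Only the exception stated in the claim remains.

*Effect on $U$.* The central wedge has $d\ge60\varepsilon$ on $U$, so it excludes every point of $U$ with $|v|\le15\sigma\varepsilon=\sigma u_0$.

For any other point of $U$, take $e=\operatorname{sign}v$. The $l$-th outer wedge with this orientation has $d\ge u_l-\varepsilon>0$. It excludes the point whenever

$$\big|\,|v|/\sigma-u_l\,\big|\le(1-\nu)(u_l-\varepsilon).$$

This is an interval of values of $|v|/\sigma$. Its lower endpoint is at most $\nu u_l+\varepsilon=u_{l-1}/2+\varepsilon\le u_{l-1}$. Its upper endpoint is at least $u_l$, and for $l=k$ it is at least $15L+7L=22L$. The $k$ intervals therefore cover $[u_0,22L]$. Since $|v|/\sigma\le21L$ on $U$, the claim follows.

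### C. Comparison of Costs

In round $r$, let the previous devices exit and introduce the layout of the claim for $p=p^{r-1}$. The policy is deterministic, so this defines a fixed instance. In every round, the policy either travels at least $\varepsilon$ or pays at least $\varepsilon$ for a missed device. By Lemma 1,

$$\mathsf{Cost}\ge c\,\varepsilon R-C. \tag{12}$$

Now choose $q\in\Gamma$ by drawing a segment and its coordinate $y$ uniformly. In any round, $q$ is exceptional with probability at most

$$\frac{320\varepsilon}{\bar t}\cdot\frac{122\varepsilon}{2L}\le C\sigma\varepsilon.$$

Using (11),

$$\mathbb E f^r(q)\le\frac1\Lambda+2\varepsilon\cdot C\sigma\varepsilon\le\frac{C}{\Lambda}.$$

Hence, for some fixed $q$, flying to $q$ and staying there costs at most $CR/\Lambda+C$. Combining this with (11) and (12), and letting $R\to\infty$, gives the stated ratio. For $k=\lceil\ln\Lambda\rceil$, we have $\Lambda^{-1/(25k+10)}\ge\exp(-1/25)$. ∎

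For Remark 1, note that (12) holds for every price $\omega\ge\varepsilon$. When $q$ is exceptional, the benchmark can move $O(\varepsilon)$ along its segment to a point with $|y-y_0|\ge61\varepsilon$, and return afterwards. Such a point exists because $L/\varepsilon=1/\sigma$ is large. This benchmark misses no device, and its expected extra cost per round is again $O(\sigma\varepsilon^2)$.

## Appendix D: Proofs of Lemmas 3 and 4

**Lemma 3.** By (8) and compactness of $[0,\pi/2]$, some $\beta\ge1$ satisfies $|\partial_tV|\le\beta\,\partial_\rho V$ for both link types. Integrating along a segment in the quadrant $\rho,t\ge0$ gives

$$\rho'-\rho\ge\beta|t'-t|\ \Longrightarrow\ V(\rho',t')\ge V(\rho,t). \tag{13}$$

Let $(\rho,t)$ and $(\rho',t')$ be the coordinates of $p$ and $q$ relative to device $n$. Choose $\mathbf u$ with $\bar p-\bar\phi_n=\rho\mathbf u$. Put $x_1=\langle\mathbf u,\bar q-\bar p\rangle$ and $x_2=\langle\mathbf u^\perp,\bar q-\bar p\rangle$. Then $\rho'^2=(\rho+x_1)^2+x_2^2$ and $|\rho+x_1|\le\rho'\le1$, so

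$$x_2^2=(\rho'-\rho-x_1)(\rho'+\rho+x_1)\le2(\rho'-\rho-x_1).$$

If $\Delta_{p,\mathbf u}(q)\ge0$, it follows that

$$\rho'-\rho\ge x_1+x_2^2/2\ge\beta|q_z-p_z|\ge\beta|t'-t|.$$

Now apply (13). ∎

**Lemma 4.** We use the planar centerpoint theorem [19]: for a finite measure in the plane, there is a point such that every closed half-plane containing it carries at least one third of the mass.

Let $\bar p$ be such a point for the horizontal projection of $\mu$ restricted to $S$. It lies in the convex hull of the projection of $S$. Let $p_z$ be the altitude of any point of $S$. Then $p\in\mathcal B$, and $p$ is within $2\operatorname{diam}(S)$ of every point of $S$.

Suppose that every plank of scale $t$ centered at $p$ has score below $\mu(S)/6$. Fix $\mathbf u$, with corresponding box $\Pi$. Then $\mu(\Pi)<\mu(S)/6$, so the set

$$\{q\in S:\langle\mathbf u,\bar q-\bar p\rangle\ge0\}\setminus\Pi$$

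has mass at least $\mu(S)/6$. Each of its points has $|q_z-p_z|\le t$ and violates one of the two horizontal constraints of $\Pi$. Therefore

$$\Delta_{p,\mathbf u}(q)\ge\min\{at,a^2t/2\}-\beta t=(\beta+2)t.$$

The integrand in (5) equals one on this set. Since $\mathbf u$ was arbitrary, the anchor at $p$ has score at least $\mu(S)/6$. ∎

## Appendix E: Proofs of Lemma 5 and Theorem 2

### A. Proof of Lemma 5

We use the following result [15, Theorem 1.3 and the consequence stated after it]. On every metric space with $n$ points, there is a randomized online algorithm for nonnegative state costs whose expected service and movement cost is at most $O(\log^2n)$ times the offline optimum, plus a constant independent of the cost sequence.

Partition $\mathcal B$ into $O(\Lambda^3)$ cells of diameter at most $1/\Lambda$. One fixed point from each cell defines a finite metric space. In round $r$, choose in each cell a representative whose value of $f^r$ is within $1/\Lambda$ of the infimum over that cell. Use this value as the cost of the cell.

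Every trajectory induces a sequence of cells. Its MTS cost exceeds the sum of the trajectory's device costs and length by at most $3R/\Lambda$. By Lemma 1 and

$$\mathsf{OPT}\ge R/\Lambda, \tag{14}$$

the MTS optimum is at most $C\cdot\mathsf{OPT}+C$.

Let $\mu^r$ be the distribution of the representative of the cell occupied by the algorithm of [15]. It is a deterministic function of the input up to round $r$. Passing to representatives adds at most $2R/\Lambda$ to the movement. Finally, $W_1(\mu^{r-1},\mu^r)$ is at most the expected distance between consecutive representatives. Together with (14), this proves the lemma. ∎

### B. Proof of Theorem 2

**Scales and thresholds.** By (6), $t_{i-1}\le8t_i^4/\delta^3$ for $1\le i\le J$. Hence

$$\sqrt{t_{i-1}}/t_i^2\le\sqrt8\,\delta^{-3/2}. \tag{15}$$

The definitions of $J$ and $H$ give

$$30^J\le(4^J)^{5/2}\le C\log^{5/2}\Lambda,\qquad2^H\le C\delta^{-1/2},\qquad 2\le M\le C\log\Lambda. \tag{16}$$

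Since $(1-1/M)^M\ge1/4$, equation (7) gives

$$\lambda_i\ge\tfrac14\,30^{-J}t_i\quad(i\le J),\qquad\lambda_i\ge\tfrac14\,30^{-J}\delta\,2^{J-i}\quad(i>J). \tag{17}$$

In particular, $\lambda_M\ge c\,30^{-J}\delta^{3/2}$.

Whenever $\zeta_i$ is built, its parent has score at least $\lambda_{i-1}$. This follows from the choice of the least failing level and induction on $i$. The new certificate thus has score at least

$$\lambda_{i-1}/b_i\ge\lambda_i+\lambda_i/M. \tag{18}$$

After each update, every $\zeta_i$ therefore has score at least $\lambda_i$.

**Device costs.** Suppose that $\zeta_M$ is an anchor with center $p^r$. For each device $n$, take the direction given by Lemma 3. The corresponding integrand in (5) is at most one, and it is positive only where $f_n^r\ge f_n^r(p^r)$. Hence $\int f_n^r\,d\mu^r\ge\lambda_Mf_n^r(p^r)$.

Suppose instead that $\zeta_M$ is a piece. The atoms of positive weight have total mass at least $\lambda_M$, and $p^r$ minimizes $f^r$ among them. In both cases,

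$$f^r(p^r)\le\frac1{\lambda_M}\int f^r\,d\mu^r\le C\,30^J\delta^{-3/2}\int f^r\,d\mu^r. \tag{19}$$

**Distance moved in one rebuild.** Define

$$d_i=\sqrt{t_{i-1}}\quad(i\le J),\qquad d_i=\sqrt\delta\,2^{J-i}\quad(i>J).$$

We claim that the centers of $\zeta_{i-1}$ and $\zeta_i$ are within $Cd_i$. If the parent is an anchor, they coincide. Otherwise, the parent's center lies in the set where its weight is positive, and there are two cases.

- For $i\le J$, that set has diameter $O(\sqrt{t_{i-1}})$, and Lemma 4 gives the claim.
- For $i>J$, that set has diameter $O(2^{M-i}\delta)=O(d_i)$, and it also contains the child's center.

We have $t_1\le t_0$ and $t_i\le t_{i-1}/8$ for $2\le i\le J$. Thus $\sum_{l\ge i}d_l\le Cd_i$. A rebuild starting at level $i$ keeps $\zeta_{i-1}$, so it moves the center of $\zeta_M$ by at most $Cd_i$.

**Number of rebuilds.** The function (4) is $(\beta+2)$-Lipschitz on $\mathcal B$. A sum of consecutive functions $\chi_j$ takes values in $[0,1]$ and is $1/\delta$-Lipschitz. Every integrand defining a level-$i$ score is therefore $2/t_i$-Lipschitz. Between distributions $\mu$ and $\mu'$, that score changes by at most $2W_1(\mu,\mu')/t_i$.

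Put $W=\sum_rW_1(\mu^{r-1},\mu^r)$. By (18), a level-$i$ certificate can fail only after the distributions have traveled at least $t_i\lambda_i/(2M)$ since it was built. The lifetimes of successive level-$i$ certificates are disjoint. Consequently, at most $2MW/(t_i\lambda_i)$ rebuilds start at level $i$.

The center of $\zeta_M$ thus travels a total distance of at most

$$CMW\sum_{i=1}^M\frac{d_i}{t_i\lambda_i}\overset{(a)}{\le}CM^2\,30^J\delta^{-3/2}W\overset{(b)}{\le}C\delta^{-3/2}\log^{9/2}\!\Lambda\cdot W, \tag{20}$$

where $(a)$ uses (15) and (17), and $(b)$ uses (16). The server is always within $C\delta$ of this center after its move. Its own path length therefore exceeds (20) by at most $C\delta R+C$.

**Total cost.** Hovering costs at most $CR/\Lambda$. Combining (14), (19), (20) and Lemmas 1 and 5 yields

$$\mathsf{Cost}\le C\big(\delta^{-3/2}\log^{13/2}\Lambda+\delta\Lambda\big)\,\mathsf{OPT}+C_\Lambda.$$

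For $\delta=\Lambda^{-2/5}\log^3\Lambda$, the two terms in parentheses are $\Lambda^{3/5}\log^2\Lambda$ and $\Lambda^{3/5}\log^3\Lambda$. ∎
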